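# HOEFFDING'S INEQUALITIES FROM A BOUND ON THE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of Hoeffding's theorem on sums of independent random variables with values in [0, 1], including all three of its bounds with their original constants. The same argument proves his inequality for independent bounded summands with unequal ranges. A small linear reweighting of the summands converts a bound on the variance, valid for all independent summands with the given ranges, into a bound on the tail. No exponential moment is estimated and no parameter is optimized.

**1. Introduction.** Throughout, $X_1,\dots,X_n$ are bounded random variables, independent except in section 4, and

$$S=X_1+\dots+X_n,\qquad \bar X=S/n,\qquad \mu=E\bar X. \tag{1.1}$$

This paper concerns the main theorem of Hoeffding [6], his Theorem 1, and its companion for unequal ranges, his Theorem 2. Both are restated in section 2. His Theorems 3 and 4 are not treated.

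The usual proofs bound $Ee^{hS}$, apply Markov's inequality and minimize over $h$. For Theorem 1 the bound comes from the convexity of the exponential function and the inequality of the arithmetic and geometric means. For Theorem 2 the shortest standard proof recognizes the second derivative of $\ln Ee^{hX_i}$ as a variance under an exponentially tilted distribution; see [13, Lemma 1.8]. That proof is the closest predecessor of the present one.

Other routes include relative entropy (Csiszár [3]), likelihood ratios (Chen [2]) and the five arguments surveyed by Mulzer [11]. Kuszmaul [9] gives a combinatorial proof which loses a constant factor in the exponent.

The middle inequality of Theorem 1, (2.2) below, needs an additional argument. Hoeffding differentiates a quotient and determines the sign of the derivative from a power series. For $\mu<1/2$ the inequality reappears in the refined Pinsker inequality of Ordentlich and Weinberger [12] and, in dual form, in an inequality of Kearns and Saul [8]. Further proofs are in [1] and [4].

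The idea used here is to multiply the distribution of each $X_i$ by the density

$$1+\varepsilon(X_i-EX_i). \tag{1.2}$$

The summands keep their ranges and their independence. The mean of $S$ rises by exactly $\varepsilon\operatorname{var}S$. To first order, $\Pr\{S\ge x\}$ is multiplied by at least $1+\varepsilon(x-ES)$. If the variance is always small, many such steps can be taken before the mean reaches $x$. The probability never exceeds 1, so it must have been small at the start.

The ingredients have a history. The density (1.2) is the first-order form of an exponential tilt, and products of such factors occur in betting arguments [14]. For Bernoulli trials, differential inequalities for the probability of an event are familiar from reliability and percolation theory [5, section 2.5]. For exponential families, Morris [10] writes the large deviation exponent as an integral involving the variance function. The use of a squared variable in (3.9) is the counterpart of a device of Jaakkola and Jordan [7] for the logistic function. What I believe to be new is the proof through a recursion for the largest possible tail probability, together with the derivation of (2.2) from identity (3.9).

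**2. Bounds for independent summands.** The two theorems are stated here and proved in section 3.

**Theorem 1 (Hoeffding).** *Suppose that $X_1,\dots,X_n$ are independent with values in $[0,1]$, and that $0<\mu<\mu+t<1$. Then*

$$\Pr\{\bar X-\mu\ge t\}\le\left\{\left(\frac{\mu}{\mu+t}\right)^{\mu+t}\left(\frac{1-\mu}{1-\mu-t}\right)^{1-\mu-t}\right\}^n \tag{2.1}$$

$$\le e^{-nt^2g(\mu)} \tag{2.2}$$

$$\le e^{-2nt^2}, \tag{2.3}$$

*where*

$$g(\mu)=\frac1{1-2\mu}\ln\frac{1-\mu}{\mu}\quad\text{if }\mu<\tfrac12,\qquad g(\mu)=\frac1{2\mu(1-\mu)}\quad\text{if }\mu\ge\tfrac12. \tag{2.4}$$

**Theorem 2 (Hoeffding).** *Suppose that $X_1,\dots,X_n$ are independent, that $a_i\le X_i\le b_i$ for each $i$, and that $a_i<b_i$ for some $i$. Then for every $t>0$*

$$\Pr\{\bar X-\mu\ge t\}\le\exp\left\{-\frac{2n^2t^2}{\sum_i(b_i-a_i)^2}\right\}. \tag{2.5}$$

The summands may have different distributions and different means. If $\mu=0$ in Theorem 1, or if all $a_i=b_i$ in Theorem 2, then $S$ is almost surely constant and the probability is zero.

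The saving in the present proof is as follows. One lemma, whose only analytic step is the limit of a Riemann sum, replaces both estimates of exponential moments and both minimizations. Inequalities (2.1) and (2.5) then each require one line on the variance and an elementary integral, which yields the exponent directly. The hard case of (2.2) becomes a single identity whose sign is evident. For (2.1) alone, or (2.5) alone, the best textbook proofs are also very short. The gain in length lies in proving the full statements together.

**3. Proofs of the results of section 2.** Fix intervals $[a_i,b_i]$. Call a joint distribution *admissible* if under it the $X_i$ are independent and $a_i\le X_i\le b_i$.

**Lemma.** *Let $V$ be a polynomial such that $\operatorname{var}S\le V(ES)$ for every admissible distribution. Let $m_0<x$, and suppose that $V>0$ on $[m_0,x]$. Then every admissible distribution with $ES=m_0$ satisfies*

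$$\Pr\{S\ge x\}\le\exp\left\{-\int_{m_0}^x\frac{x-m}{V(m)}\,dm\right\}. \tag{3.1}$$

*Proof.* Let $T(m)$ be the supremum of $\Pr\{S\ge x\}$ over the admissible distributions with $ES\le m$. We may assume $T(m_0)>0$. Put $C=\prod(1+b_i-a_i)$. Let $\varepsilon>0$ be so small that $\varepsilon C<1$ and $y+\varepsilon V(y)$ is increasing for $\sum a_i\le y\le x$.

Take $m\in[m_0,x]$ and an admissible distribution with $ES\le m$. Multiply this distribution by

$$W=\prod_{i=1}^n\bigl\{1+\varepsilon(X_i-EX_i)\bigr\}.$$

The $i$th factor is positive, has mean 1 and depends only on $X_i$, so the new distribution is admissible. The new mean of $X_i$ is $EX_i+\varepsilon\operatorname{var}X_i$. Hence the new mean of $S$ is

$$ES+\varepsilon\operatorname{var}S\le ES+\varepsilon V(ES)\le m+\varepsilon V(m). \tag{3.2}$$

Expanding the product gives $W\ge1+\varepsilon(S-ES)-C\varepsilon^2$, and $S-ES\ge x-m$ on the event $S\ge x$. Integrating $W$ over this event and taking the supremum, we obtain

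$$T\bigl(m+\varepsilon V(m)\bigr)\ge\bigl\{1+\varepsilon(x-m)-C\varepsilon^2\bigr\}\,T(m). \tag{3.3}$$

For a large integer $N$, put $\delta=(x-m_0)/N$ and $\varepsilon=\delta/V(m)$. Since $V$ is bounded away from zero on $[m_0,x]$, it follows that, uniformly in $m$,

$$\ln T(m+\delta)-\ln T(m)\ge\frac{x-m}{V(m)}\,\delta-O(\delta^2).$$

Add these inequalities for $m=m_0,\,m_0+\delta,\dots,x-\delta$ and let $N\to\infty$. This gives

$$\ln T(x)-\ln T(m_0)\ge\int_{m_0}^x\frac{x-m}{V(m)}\,dm. \tag{3.4}$$

Since $T(x)\le1$, the lemma follows. ∎

*Proof of Theorem 1.* Take all the intervals to be $[0,1]$. Since $X_i^2\le X_i$, every admissible distribution satisfies

$$\operatorname{var}S\le\sum EX_i-\sum(EX_i)^2\le ES-(ES)^2/n. \tag{3.5}$$

Put $q=\mu+t$ and apply the lemma with $V(m)=m-m^2/n$, $m_0=n\mu$ and $x=nq$. After the substitution $m=ns$ the bound is $e^{-nD}$, where

$$D=\int_\mu^q\frac{q-s}{s(1-s)}\,ds. \tag{3.6}$$

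The integrand equals $q/s-(1-q)/(1-s)$, so

$$D=q\ln\frac q\mu+(1-q)\ln\frac{1-q}{1-\mu}. \tag{3.7}$$

This proves (2.1). It remains to show that $D\ge g(\mu)t^2$ and $g(\mu)\ge2$.

If $\mu\ge1/2$, both are immediate, because $s(1-s)\le\mu(1-\mu)\le1/4$ in (3.6).

If $\mu<1/2$, note that $1/\{s(1-s)\}$ is the derivative of

$$\ell(s)=\ln\frac s{1-s}=(2s-1)\,R\bigl((2s-1)^2\bigr),\qquad R(u)=2\left(1+\frac u3+\frac{u^2}5+\cdots\right). \tag{3.8}$$

Write $u=(2s-1)^2$, and let $u_0$ and $u_1$ be its values at $s=\mu$ and $s=q$. Then $g(\mu)=R(u_0)\ge2$. Integrating (3.6) by parts, we find

$$\begin{aligned}
D-g(\mu)t^2&=\int_\mu^q\bigl\{\ell(s)-\ell(\mu)-2(s-\mu)R(u_0)\bigr\}\,ds\\
&=\int_\mu^q(2s-1)\bigl\{R(u)-R(u_0)\bigr\}\,ds
=\frac14\int_{u_0}^{u_1}\bigl\{R(u)-R(u_0)\bigr\}\,du.
\end{aligned} \tag{3.9}$$

The last step is the chain rule and does not require $u$ to be monotone in $s$. Since $R$ increases on $[0,1)$, the last integral is nonnegative, whichever of $u_0,u_1$ is the larger. ∎

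*Proof of Theorem 2.* Every admissible distribution satisfies

$$\operatorname{var}S\le\sum E\left(X_i-\frac{a_i+b_i}2\right)^2\le\frac14\sum(b_i-a_i)^2. \tag{3.10}$$

Apply the lemma with $V$ equal to this last constant, $m_0=n\mu$ and $x=n\mu+nt$. The integral in (3.1) is $n^2t^2/(2V)$, which gives (2.5). ∎

**4. Dependent summands and partial sums.** Hoeffding remarks that the two theorems extend to martingales and to the maximum of the partial sums. The present argument also gives both extensions.

Drop independence from the definition of admissibility. Let $\mu_i$ and $v_i$ be the conditional mean and variance of $X_i$ given $X_1,\dots,X_{i-1}$, and put $M=\sum\mu_i$. The calculations (3.5) and (3.10), applied to the conditional distributions, give $\sum v_i\le V(M)$ almost surely for the respective choices of $V$.

In the proof of the lemma, define $T(m)$ by the condition that $M\le m$ almost surely, and take $W=\prod\{1+\varepsilon(X_i-\mu_i)\}$. Each factor has conditional mean 1. Thus $W$ is a density, and it reweights the conditional distribution of $X_i$ by the $i$th factor. The new value of $M$ is therefore

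$$M+\varepsilon\sum v_i\le m+\varepsilon V(m). \tag{4.1}$$

Also $W\ge1+\varepsilon(S-M)-C\varepsilon^2$. Hence (3.3) and (3.4) hold as before. In particular, Theorems 1 and 2 remain true when independence is replaced by the martingale condition that $\mu_i=EX_i$ almost surely for all $i$.

Finally, assume this condition and write $S_k=X_1+\dots+X_k$. If $S_k-ES_k\ge nt$ for some $k$, replace every $X_i$ after the first such $k$ by $EX_i$. The modified summands lie in the same intervals and still have conditional means $EX_i$. Their sum is at least $ES+nt$ exactly when such a $k$ exists. Therefore the bounds of Theorems 1 and 2, under their respective assumptions on the ranges and on $t$, also apply to

$$\Pr\Bigl\{\max_{1\le k\le n}(S_k-ES_k)\ge nt\Bigr\}. \tag{4.2}$$
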